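# Global Convergence of Alternating Preconditioned Gradient Descent for Ill-Conditioned Noisy Matrix Sensing from Almost Linearly Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a rank-$r_\star$ matrix $X_\star\in\mathbb R^{n_1\times n_2}$ with condition number $\kappa$ from $m$ noisy Gaussian measurements, using factors of width $r\ge r_\star$. Let $n=\max\{n_1,n_2\}$. Liu, Han, Tang, Tang and Wang introduced alternating preconditioned gradient descent (APGD) for this problem. Their guarantee needs a spectral initialization and $m\gtrsim nr^2\kappa^2$, and they left global convergence open. We prove that, for every fixed $\epsilon>0$, APGD with unit step size converges from a random start with $m\ge n^{1+\epsilon}\kappa^\epsilon$ measurements. The theorem covers nearly square matrices and widths up to a small power of $n$, under a signal-to-noise condition that does not involve $\kappa$. After $\lceil 8/\epsilon^2\rceil$ iterations the error contracts by a factor $O(\sqrt{nr/m})$ per iteration, down to a level that is minimax optimal when $r=O(r_\star)$. Thus $n^{1+\epsilon}$ measurements suffice for every polynomially bounded condition number, without damping, resampling or added perturbations. We also sharpen the guarantee for spectral initialization at all ranks and shapes.

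## I. Introduction

In noisy matrix sensing, a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank $r_\star$ is observed through
$$\mathbf y=\mathcal A(X_\star)+\mathbf s,\qquad \mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m,$$
where $\mathbf s$ is noise. Since $r_\star$ is rarely known, one picks a width $r\ge r_\star$ and minimizes
$$f(L,R)=\tfrac12\|\mathcal A(LR^\top)-\mathbf y\|_2^2,\qquad L\in\mathbb R^{n_1\times r},\ R\in\mathbb R^{n_2\times r}.$$
The APGD method of Liu et al. [1] takes preconditioned gradient steps in $L$ and $R$ in turn, with no damping parameter. The main theorem of [1] states linear convergence to a near-optimal error. It leaves two difficulties.

- **Initialization.** The starting point must be within a fraction of $\sigma_{r_\star}(X_\star)$ of the truth. Random starts work in the experiments of [1], where a proof is left as future work.
- **Poor conditioning.** The restricted isometry constant must be $O(1/(\kappa\sqrt r))$, which takes $m\gtrsim nr^2\kappa^2$ measurements. For $\kappa\ge\sqrt n$, this exceeds the number of entries of $X_\star$.

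### A. Preconditioning and the sample size

Preconditioning removes $\kappa$ from the convergence rate, but $\kappa$ remains in the sample size of the guarantees in Table I. Xu et al. [2] describe this dependence as a suspected artifact of the proofs and its removal as an open problem. We therefore ask: **does APGD, from a random start, recover a severely ill-conditioned matrix from almost linearly many measurements?**

**Table I.** Guarantees under Gaussian measurements. Signal-to-noise conditions are omitted.

| Method | Measurements | Start | $r>r_\star$ | Noise | Restriction |
|---|---|---|---|---|---|
| ScaledGD [3] | $nr^2\kappa^2$ | spectral | no | no | |
| ScaledGD [4] | $nr\kappa^2$ | spectral | no | no | |
| ScaledGD($\lambda$) [2] | $nr_\star^2\,\mathrm{poly}(\kappa)$ | small random | yes | yes | PSD, damped |
| Alternating least squares [5] | $n\log^4n$ | random | no | no | rank one |
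| APGD [1] | $nr^2\kappa^2$ | spectral | yes | yes | |
| APGD, Theorem 2 | $n^{1+\epsilon}\kappa^\epsilon$ | random | yes | yes | unit step, $r\le n^c$, nearly square |
| APGD, Theorem 3(b) | $n(\kappa^2r_\star+\kappa r\sqrt{r_\star})$ | spectral | yes | yes | unit step |

### B. Sampling error helps: no warm start

When $\kappa\gg\sqrt{m/n}$, the weak singular directions of $X_\star$ are initially hidden by the sampling error of the strong ones. They emerge only after the strong ones have been learned, and by then the iterate depends heavily on the data. We show that the sampling error keeps the iterate in general position relative to the hidden directions. Each direction is therefore learned soon after it emerges.

**Theorem 1 (Informal).** *Fix $\epsilon>0$. Suppose that the matrix is nearly square, $r$ is at most a small power of $n$, $m\ge n^{1+\epsilon}\kappa^\epsilon$, and the smallest singular value exceeds the noise level by a factor $n^{\epsilon/2}$. With high probability, after $O(\epsilon^{-2})$ iterations, randomly initialized APGD converges linearly to squared error $O(\|\mathbf s\|_2^2\,nr/m)$.*

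> **Algorithm 1: APGD [1].**
>
> **Input:** $\mathcal A$, $\mathbf y$, step size $\eta$, initial factors $L_0,R_0$. For $t=0,1,\dots$:
>
> 1. $L_{t+1}=L_t-\eta\nabla_Lf(L_t,R_t)(R_t^\top R_t)^\dagger$
> 2. $R_{t+1}=R_t-\eta\nabla_Rf(L_{t+1},R_t)(L_{t+1}^\top L_{t+1})^\dagger$

Our contributions are the following.

- We prove global convergence of unmodified APGD for low ranks, and reduce the factor $\kappa^2$ in the sample size to $(n\kappa)^\epsilon$. The length of the initial phase is independent of $n$ and $\kappa$.
- We determine the error throughout that phase, from above and below, by a deterministic scalar recursion.
- For spectral initialization, we lower the sample size in [1], improve the contraction factor, and remove the factor $\log n$ from the squared error.

## II. Related work

**Preconditioning.** Scaled alternating steps appear in Tanner and Wei [6]. Jia et al. [7] study their global convergence for fully observed matrices. For sensing, Tong et al. [3] analyze ScaledGD locally, and damped variants handle over-parameterization and noise [2], [8]. Li and Huang [4] reach $O(nr\kappa^2)$ measurements for ScaledGD, using the virtual sequences of Stöger and Zhu [9].

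Sample sizes free of $\kappa$ are known for other procedures. These include nuclear norm minimization [10], singular value projection [11], factorized methods warm-started by it [12], and stagewise alternating minimization [13]. All of them compute singular value decompositions of full-size matrices. Our question concerns the factorized iteration on its own.

**Random initialization.** The closest global results are [2] and [5]. The first has an initial phase of length $O(\log\kappa\cdot\log(\kappa n))$. Its sample size and error depend on $r_\star$ instead of $r$, but both carry powers of $\kappa$. The second treats rank one, where no direction is hidden behind another.

**Proof techniques.** We view an alternating method as a noisy power iteration, following [13], [14]. Tree expansions of first-order methods come from [15], [16]. Sign symmetry was used to control small correlations with the signal in [17]. The bound on the inverse of a Gaussian-perturbed matrix is a simple form of a result in [18]. The new steps are a normalization that keeps the expansion bounded for every spectrum, and a proof that the required Gaussian perturbation is already present in APGD.

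## III. Main results

### A. Preliminaries

**Notation.** The entries of the $A_i$ are independent $\mathcal N(0,1/m)$. The noise $\mathbf s$ is any fixed vector, and $\nu=\|\mathbf s\|_2$. Independent random noise is covered by conditioning. In particular, independent sub-Gaussian entries with variance proxy $\nu_0^2/m$, the scaling that matches the $A_i$, give $\nu=O(\nu_0)$ with high probability.

The nonzero singular values of $X_\star$ are $\sigma_1\ge\dots\ge\sigma_{r_\star}=:\sigma_\star$, and $\kappa=\sigma_1/\sigma_\star$. We write $\|\cdot\|$ for the operator norm and $P^\perp=I-P$ for an orthogonal projector $P$. With $C_0$ a sufficiently large absolute constant, put
$$\beta=\sqrt{n/m},\qquad \delta=C_0\sqrt{nr/m},\qquad \Delta(E)=(\mathcal I-\mathcal A^*\mathcal A)(E)+\mathcal A^*(\mathbf s).$$

**Lemma 1.** *Let $\delta\le1$. With probability $1-O(e^{-n})$, we have $\|\mathcal A^*(\mathbf y)-X_\star\|\le C_0\beta(\|X_\star\|_F+\nu)$, and*
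$$\max\{\|\Delta(E)P\|_F,\ \|P'\Delta(E)\|_F\}\le\delta(\|E\|_F+\nu)$$
*for all $E$ of rank at most $2r$ and all orthogonal projectors $P,P'$ of rank at most $r$.*

This standard estimate is proved in Appendix A.

### B. Main theorem for noisy matrix sensing

The *random initialization* is $(L_0,R_0)=(\alpha\tilde L_0,R_0)$. Here $\tilde L_0$ and $R_0$ have independent $\mathcal N(0,1/n)$ entries, independent of $\mathcal A$, and $\alpha\ge0$ is fixed. Put $\bar\kappa=\max\{\sigma_1,\alpha\}/\sigma_\star$. The choice $\alpha=0$ is allowed and gives $\bar\kappa=\kappa$.

**Theorem 2.** *For every $\epsilon\in(0,1]$ there is $c_\epsilon>0$ such that the following holds for $0<c\le c_\epsilon$ and $n\ge n_0(\epsilon,c)$. Suppose that $r_\star\le r\le n^c$, $\min\{n_1,n_2\}\ge n^{1-c}$, and*
$$m\ge n^{1+\epsilon}\Big(\bar\kappa^{\epsilon}+\frac{\nu^2}{\sigma_\star^2}\Big).\tag{1}$$
*Run Algorithm 1 with $\eta=1$ from the random initialization, and let $t_0=\lceil8/\epsilon^2\rceil$. With probability at least $1-n^{-c}$,*
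$$\|L_tR_t^\top-X_\star\|_F\le(3\delta)^{t-t_0}\sigma_\star+6\delta\nu\qquad\text{for all }t\ge t_0.$$

The proof is completed in Appendix G.

**Sample size.** Suppose that $\bar\kappa\le n^a$ for a fixed $a$. Applying the theorem with $\epsilon/(1+a)$ shows that $m\ge n^{1+\epsilon}(1+\nu^2/\sigma_\star^2)$ suffices. The exponent of $n$ cannot be below one, by counting degrees of freedom. For $\kappa=n^a$, the bounds of [1], [3], [4] need at least $n^{1+2a}$ measurements.

**Recovery error.** The limiting squared error is $O(\nu^2nr/m)$, with an absolute constant. For Gaussian noise and $r=O(r_\star)$, this is the minimax rate [10].

**Step size.** With $\alpha=0$ and $\eta=1$, the width is the only parameter. The contraction factor $3\delta$ tends to zero as $n$ grows.

**Remark 1 (Scope).** The proof gives a very small $c_\epsilon$ and a large $n_0$. It covers all widths $r=n^{o(1)}$, but not widths comparable to $n$. For bounded $\kappa$ and $r$, local results use fewer measurements, by a factor $n^\epsilon$.

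### C. Extension to all ranks with spectral initialization

Let $\kappa_F=\|X_\star\|_F/\sigma_\star\le\kappa\sqrt{r_\star}$ and $q_\eta=(1-\eta)(1+\eta/3)+3\eta\delta$.

**Theorem 3.** *Let $r_\star\le r\le\min\{n_1,n_2\}$, and let $L_0R_0^\top$ be a rank-$r$ truncated singular value decomposition of $\mathcal A^*(\mathbf y)$. For a sufficiently large absolute constant $C$, assume one of the following:*

*(a) $0<\eta\le1$ and $m\ge Cnr(\kappa_F^2+\nu^2/\sigma_\star^2)$;*

*(b) $\eta=1$ and $m\ge Cn(\kappa_F^2+r\kappa_F+r\nu^2/\sigma_\star^2)$.*

*Then $q_\eta\le1-\eta/2$ and, with probability $1-O(e^{-n})$,*
$$\|L_tR_t^\top-X_\star\|_F\le3\delta\, q_\eta^{\,t}\|X_\star\|_F+9\delta\nu\qquad\text{for all }t\ge0.$$

**Remark 2 (Comparison with [1]).** The contraction factor in [1] is at least $5/6$ for every step size, whereas $q_1=3\delta$. We use no lemma from [1]. Its argument bounds each block gradient from below separately, which is not possible in general. For example, if $\mathcal A$ is an isometry, $\mathbf s=0$, and $LR^\top=X_\star P$ with $P$ the projector onto the range of $R$, then $\nabla_Lf=0$ although the error can be nonzero. Lemma 2 below treats the two updates together.

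## IV. Key idea and proof sketch

### A. APGD as a noisy subspace iteration

Index half-steps by $k$, so that $X_{2t}=L_tR_t^\top$ and $X_{2t+1}=L_{t+1}R_t^\top$. Put
$$E_k=X_k-X_\star,\qquad e_k=\|E_k\|_F,\qquad \Delta_k=\Delta(E_k).$$
Let $P_{2t}$ and $P_{2t+1}$ project onto the ranges of $R_t$ and $L_{t+1}$, respectively.

*Formulas for half-step $k$ are written for even $k$. For odd $k$, transpose all $n_1\times n_2$ matrices and exchange left and right.*

We have $X_kP_k=X_k$ and $\mathcal A^*(\mathcal A(X_k)-\mathbf y)=E_k-\Delta_k$. Hence
$$E_{k+1}=E_k(I-\eta P_k)+\eta\Delta_kP_k.\tag{2}$$
For $\eta=1$ this becomes
$$X_{k+1}=(X_\star+\Delta_k)P_k,\qquad E_{k+1}=\Delta_kP_k-X_\star P_k^\perp.\tag{3}$$
This is a subspace iteration whose noise shrinks with the error. Near the solution, Lemma 1 is enough to control it.

**Lemma 2 (Local contraction).** *Assume the event of Lemma 1, $\delta\le1/18$ and $0<\eta\le1$. Then $q_\eta\le1-\eta/2$, and*
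$$\|E_{2t}\|\le\sigma_\star/4\quad\Longrightarrow\quad e_{2t+2}\le q_\eta e_{2t}+3\eta\delta\nu.\tag{4}$$
*If also $\delta\nu\le\sigma_\star/24$ and $e_{2t_1}\le\sigma_\star/4$, then for all $t\ge t_1$ we have $e_{2t}\le\sigma_\star/4$ and $e_{2t}\le q_\eta^{\,t-t_1}e_{2t_1}+6\delta\nu$.*

*Proof.* See Appendix B.

### B. How the weak directions are learned

Set $\sigma_j=0$ for $r_\star<j\le r$. We introduce deterministic scales. The number $d_{k,j}$ describes the overlap of the current subspace with the $j$th singular direction, $\xi_{k,j}$ the part of that direction still missing, and $\bar e_k$ the error. Start from
$$d_{0,j}=n^{-1/2},\qquad \xi_{0,j}=1,\qquad \bar e_0=\max\{\sigma_1,\alpha\},$$
and define
$$
\begin{gathered}
\rho_k=\max\{\bar e_k,\nu\},\qquad \gamma_{k,j}=\frac{\sigma_j}{\beta\rho_k},\qquad \bar e_{k+1}=\max\{\beta\rho_k,\ \max_j\sigma_j\xi_{k,j}\},\\
d_{k+1,j}=\min\{1,(1+\gamma_{k,j})d_{k,j}\},\qquad \xi_{k+1,j}=\min\Big\{1,\frac1{(1+\gamma_{k,j})d_{k,j}}\Big\}.
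\end{gathered}\tag{5}
$$
Here $\gamma_{k,j}$ is the current signal-to-noise ratio of direction $j$. By construction,
$$\max\{d_{k,j},\xi_{k,j}\}=1,\qquad d_{k+1,j}=(1+\gamma_{k,j})\,d_{k,j}\,\xi_{k+1,j}.\tag{6}$$
Put $K=2t_0$.

**Lemma 3.** *Under (1), the sequences $\bar e_k,\rho_k,\xi_{k,j}$ are nonincreasing in $k$, and $\gamma_{k,j},d_{k,j}$ are nondecreasing. Moreover, $\bar e_K\le n^{-\epsilon/4}\sigma_\star$.*

*Proof.* See Appendix C.

**Lemma 4 (The error follows the recursion).** *Under the assumptions of Theorem 2, there is $C_\epsilon$ depending only on $\epsilon$ such that, with probability at least $1-C_\epsilon n^{-2c}$,*
$$n^{-C_\epsilon c}\,\bar e_k\le e_k\le n^{C_\epsilon c}\,\bar e_k\qquad(0\le k\le K).$$

*Proof.* See Appendices D–G.

### C. Proof outline

Lemmas 3 and 4 place $X_K$ in the region covered by Lemma 2, which gives Theorem 2. The proof of Lemma 4 has three parts.

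1. The first $K$ iterates lie in the span of a fixed family of random vectors indexed by trees. This family is well conditioned and has a sign symmetry (Appendix D).
2. After normalization by the scales (5), all coefficients stay bounded, provided one $r\times r$ matrix per half-step has a bounded inverse (Appendix E).
3. That matrix can be nearly singular only on the weak directions. There, the deepest trees contribute a Gaussian term that is almost independent of the past (Appendix F).

## V. Conclusion

For low ranks, APGD needs neither a warm start nor a sample size quadratic in the condition number. From $n^{1+\epsilon}\kappa^\epsilon$ measurements it enters its region of fast convergence in a constant number of iterations, and it attains the minimax error when $r=O(r_\star)$. We have not shown that $O(nr)$ measurements suffice from a random start for all $r$ and $\kappa$. That would require control of the iteration over a growing number of steps.

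## Appendix

### A. Preliminaries and proof of Lemma 1

We use four standard Gaussian facts.

**(G1)** With probability at least $1-2e^{-\tau^2/2}$, every $M$ with rank at most $p$ and $\|M\|_F=1$ satisfies
$$\big|\|\mathcal A(M)\|_2-1\big|\le(C\sqrt{np}+\tau)/\sqrt m.$$
This is Gordon's theorem [19] with Gaussian concentration, since the set of such $M$ has Gaussian width at most $2\sqrt{np}$.

**(G2)** For $a\ge b$, all singular values of a standard Gaussian $a\times b$ matrix are within $\sqrt b+\tau$ of $\sqrt a$, with probability at least $1-2e^{-\tau^2/2}$.

**(G3)** A polynomial $\psi$ of a standard Gaussian vector satisfies the Poincaré inequality $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$.

**(G4)** If $B$ is a fixed $p\times p$ matrix and $Z$ is standard Gaussian, then $\|(B+Z)^{-1}\|\le\sqrt p/\tau$ with probability at least $1-p\tau$. Indeed, each row is within $\tau$ of the span of the others with probability at most $\tau$. The reciprocals of these distances are the column norms of the inverse.

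*Proof of Lemma 1.* Apply (G1) with $p=3r$ and $\tau=\sqrt{2n}$. Polarization gives
$$|\langle(\mathcal I-\mathcal A^*\mathcal A)E,M\rangle|\le\delta\|E\|_F\|M\|_F$$
whenever $E$ and $M$ have ranks at most $2r$ and $r$. The matrix $\mathcal A^*(\mathbf s)$ has independent $\mathcal N(0,\nu^2/m)$ entries, so its norm is $O(\beta\nu)$ by (G2). These two bounds give the second claim.

For fixed $X$ with $\|X\|_F=1$, the matrix $\mathcal A^*\mathcal A(X)$ has the law of
$$\|\mathcal A(X)\|_2^2X+\|\mathcal A(X)\|_2\,(G-\langle G,X\rangle X)/\sqrt m,$$
where $G$ is an independent standard Gaussian matrix. With probability $1-O(e^{-n})$, we have $\|\mathcal A(X)\|_2=1+O(\beta)$ and $\|G\|+|\langle G,X\rangle|=O(\sqrt n)$. This gives the first claim. ∎

### B. Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* First, $q_\eta\le1-2\eta/3+\eta/6=1-\eta/2$.

Write $E,E',E''$ for $E_{2t},E_{2t+1},E_{2t+2}$, with Frobenius norms $e,e',e''$. Write $P,P'$ for $P_{2t},P_{2t+1}$. By (2) and Lemma 1,
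$$h:=\|E'P\|_F\le(1-\eta)e+\eta\delta(e+\nu),\qquad e'+\nu\le(1+\delta)(e+\nu).$$
We have $EP^\perp=-X_\star P^\perp$ and $P'^\perp E'=-P'^\perp X_\star$. Put $w=\|P'^\perp X_\star P^\perp\|_F$. Since $X_\star=X_\star X_\star^\dagger X_\star$,
$$w\le\|P'^\perp X_\star\|_F\,\|X_\star P^\perp\|/\sigma_\star\le(h+w)/4.$$
Thus $w\le h/3$. Now apply (2) twice, together with the identity
$$(I-\eta P')E(I-\eta P)=(1-\eta)(E-\eta P'EP)+\eta P'^\perp EP^\perp.$$
This yields
$$e''\le(1-\eta)e+\eta h/3+\eta\delta(2+\delta)(e+\nu)\le q_\eta e+3\eta\delta\nu,$$
which is (4). If $e\le\sigma_\star/4$ and $\delta\nu\le\sigma_\star/24$, the right side is at most $\sigma_\star/4$. The last claim follows by induction and a geometric sum. ∎

*Proof of Theorem 3.* Either assumption gives $\delta\le1/18$ and $\delta\nu\le\sigma_\star/24$. By Weyl's inequality and Lemma 1,
$$\|E_0\|\le2C_0\beta(\|X_\star\|_F+\nu),\qquad e_0\le\sqrt{2r}\,\|E_0\|\le3\delta(\|X_\star\|_F+\nu).$$
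In case (a), $e_0\le\sigma_\star/4$. In case (b), $\|E_0\|\le\sigma_\star/4$, and (4) gives
$$e_2\le9\delta^2\|X_\star\|_F+4\delta\nu\le\sigma_\star/4.$$
In both cases Lemma 2 shows that (4) applies at every $t$. Hence $e_{2t}\le q_\eta^{\,t}e_0+6\delta\nu$, which implies the claim. ∎

### C. Proof of Lemma 3

Condition (1) gives $\beta\le(n\bar\kappa)^{-\epsilon/2}$ and $\beta\nu\le n^{-\epsilon/2}\sigma_\star$. Hence $\bar e_1\le\bar e_0$. Clearly $d_{k,j}$ is nondecreasing. If $\bar e_0\ge\dots\ge\bar e_k$ with $k\ge1$, then up to index $k$ the $\rho$'s are nonincreasing, the $\gamma$'s nondecreasing and the $\xi$'s nonincreasing. So $\bar e_{k+1}\le\bar e_k$, and monotonicity follows by induction.

Let $\ell=\lceil2/\epsilon\rceil$. If $\sigma_j\ge n^{\epsilon/4}\beta\rho_k$, then $d_{k+\ell,j}=1$, because $n^{\ell\epsilon/4}\ge\sqrt n$. For such $j$ we get $\sigma_j\xi_{k+\ell+1,j}\le\beta\rho_{k+\ell}\le\beta\rho_k$. For the other $j$ we use $\xi\le1$. Therefore
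$$\bar e_{k+\ell+2}\le n^{\epsilon/4}\beta\rho_k\le\max\{n^{-\epsilon/4}\bar\kappa^{-\epsilon/2}\,\bar e_k,\ n^{-\epsilon/4}\sigma_\star\}.$$
Apply this $\ell$ times, starting from $\bar e_0=\bar\kappa\sigma_\star$. We obtain $\bar e_{\ell(\ell+2)}\le n^{-\epsilon/4}\sigma_\star$, and $\ell(\ell+2)\le15/\epsilon^2\le K$. ∎

### D. Tree vectors

**Conventions.** From now on the assumptions of Theorem 2 hold, and $\Lambda=n^c$. We write $a\preceq b$, or $b\succeq a$, if $a\le\Lambda^Cb$ with $C$ depending only on $\epsilon$. For signed numbers, vectors and matrices, this refers to the absolute value or norm.

The exponents $C$ never depend on $c$. Finitely many times we need $\Lambda^Cn^{-\theta}$ to be small, where $\theta>0$ depends only on $\epsilon$. These requirements determine $c_\epsilon$. We take $n_0$ so large that constants depending only on $\epsilon$ are at most $\Lambda$.

**Leaves.** Write $X_\star=U\Sigma V^\top$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $U=[u_1,\dots,u_r]$, $V=[v_1,\dots,v_r]$ are fixed with orthonormal columns. By (G2) and (G4), with probability $1-O(\Lambda^{-2})$:

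- the matrices $\sqrt n\,U^\top\tilde L_0$, $\sqrt n\,V^\top R_0$ and $(\sqrt n\,V^\top R_0)^{-1}$ are $\preceq1$;
- all $r$ singular values of $(I-UU^\top)\tilde L_0$ and of $(I-VV^\top)R_0$ lie in $[\Lambda^{-1},2]$.

Condition on such an initialization. Let $u_{r+1},\dots,u_{2r}$ and $v_{r+1},\dots,v_{2r}$ be orthonormal bases of the ranges of the last two matrices.

**Trees.** The symbols $u_1,\dots,u_{2r}$ are *left trees* of depth zero, and $v_1,\dots,v_{2r}$ are *right trees* of depth zero. We call them leaves.

A *label* $\pi$ is either the symbol $\circ$ or a pair $(x,y)$ of a left tree and a right tree. For a label $\pi$ and a tree $z$, the expression $[\pi;z]$ is a tree on the side opposite to $z$. Its depth is one more than the largest depth of the trees it is built from. We use only trees of depth at most $K$. There are at most $(Cr)^{3^K}\preceq1$ of them.

Write $\mathbf s=\nu\hat{\mathbf s}$ with $\hat{\mathbf s}$ a unit vector. The *value* $\phi(x)$ of a leaf is the corresponding vector. Recursively, set
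$$G_\circ=\beta^{-1}\mathcal A^*(\hat{\mathbf s}),\qquad G_{(x,y)}=\beta^{-1}(\mathcal I-\mathcal A^*\mathcal A)\big(\phi(x)\phi(y)^\top\big).$$
Then $\phi([\pi;z])$ is $G_\pi\phi(z)$ for a right tree $z$, and $G_\pi^\top\phi(z)$ for a left tree $z$.

For $j\le r$, a tree or label is *$j$-odd* if the total number of occurrences of $u_j$ and $v_j$ in it is odd. For trees on the same side put $g(x,y)=\mathbb E\langle\phi(x),\phi(y)\rangle$. By rotation invariance, $g$ does not depend on which orthonormal vectors serve as leaves. Changing the signs of both $u_j$ and $v_j$ therefore shows that
$$g(w,x)=0\quad\text{if }w\in\{u_j,v_j\}\text{ and }x\text{ is not }j\text{-odd}.\tag{7}$$

**Lemma 5.** *We have $g(x,y)\preceq1$. With probability at least $1-\Lambda^{-2}$, for all trees $x,y$ on the same side and all coefficient vectors $a$ supported on one side,*
$$\langle\phi(x),\phi(y)\rangle-g(x,y)\preceq n^{-1/2},\qquad \|a\|\preceq\Big\|\sum_xa_x\phi(x)\Big\|\preceq\|a\|.\tag{8}$$

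*Proof.* **Concentration.** With suprema over unit vectors, let
$$\zeta=1+\|G_\circ\|+\sup_{u,v}\|\mathcal A(uv^\top)\|_2+\sup_{u,v}\beta^{-1}\|(\mathcal I-\mathcal A^*\mathcal A)(uv^\top)\|.$$
By (G1) with $p=2$, polarization and (G2), each fixed moment of $\zeta$ is bounded by a constant.

Differentiate with respect to the standard Gaussian array $\mathsf A_i=\sqrt mA_i$, in a direction of unit norm. The derivative of $\mathcal A$ has operator norm at most $m^{-1/2}$. So the derivatives of $G_\circ$ and of $\beta^{-1}(\mathcal I-\mathcal A^*\mathcal A)(uv^\top)$, for fixed unit $u,v$, have norm at most $2\zeta/\sqrt n$.

By induction, a tree with $p$ internal nodes has $\|\phi(x)\|\le\zeta^p$, and the derivative of $\phi(x)$ has norm at most $2p\zeta^p/\sqrt n$. Thus $g(x,y)\preceq1$, and (G3) gives $\operatorname{Var}\langle\phi(x),\phi(y)\rangle\preceq1/n$. Chebyshev's inequality and a union bound prove the first part of (8).

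For the second part it now suffices to show
$$\|a\|_g^2:=\mathbb E\Big\|\sum_xa_x\phi(x)\Big\|^2\succeq\|a\|^2,\tag{9}$$
because the Gram matrix differs from $g$ by $\preceq n^{-1/2}$ in norm.

**Leading monomials.** By rotation invariance, take the leaves to be the first $2r$ coordinate vectors on each side, and $\hat{\mathbf s}$ to be the first coordinate vector of $\mathbb R^m$. If $x$ has $p$ nodes labeled by pairs and $p'$ nodes labeled $\circ$, call $\mathsf d=2p+p'$ its degree. Suppose that $\mathsf d\ge1$.

The degree-$\mathsf d$ part of $\phi(x)$, as a polynomial in $\mathsf A$, is obtained by using $G_\circ=\mathsf A_1/\sqrt n$ and by replacing each pair matrix $G_{(y,z)}$ with
$$-\frac1{\sqrt{mn}}\sum_{i=1}^m\big(\phi(y)^\top\mathsf A_i\phi(z)\big)\mathsf A_i.$$
Expand the products. A term is specified by an *assignment* of a measurement index to each pair node and an output coordinate to each internal node. It contributes a product of $\mathsf d$ entries of $\mathsf A$, with coefficient $\pm(mn)^{-p/2}n^{-p'/2}$, to the coordinate assigned to the root.

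Call an assignment *generic* if its measurement indices are distinct and differ from $1$, and its coordinates are distinct and exceed $2r$. The resulting monomial has no repeated variable. There are at least $(m/2)^p(\min\{n_1,n_2\}/2)^{p+p'}$ generic assignments, so their squared coefficients sum to $\succeq1$.

We claim that the root coordinate and monomial of a generic assignment arise from no other assignment of any degree-$\mathsf d$ tree on the same side. In any assignment, link the two factors of each pair node. Also link the two index positions that carry the output coordinate of each non-root internal node. There are exactly $\mathsf d-1$ links. Every unlinked index position, apart from the root position, carries a leaf coordinate.

Now consider any assignment that produces the given generic monomial at the given root coordinate.

- The root coordinate occurs once, so it identifies the root position.
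- Each measurement index other than $1$ occurs exactly twice, which forces a link.
- Each non-root coordinate above $2r$ occurs exactly twice and cannot belong to a leaf, which also forces a link.

This determines all $\mathsf d-1$ links. Reading outward from the root recovers the tree and the assignment, which proves the claim.

**Conclusion.** A degree-$\mathsf d$ monomial without repeated variables has unit $L^2$ norm and is orthogonal to every other monomial of degree at most $\mathsf d$. Let $a$ be supported on degrees at most $\mathsf d$, and let $a^{(\mathsf d)}$ be its part of degree $\mathsf d$. Bessel's inequality and the claim give $\|a^{(\mathsf d)}\|\preceq\|a\|_g$. Since $g(x,y)\preceq1$, also $\|a-a^{(\mathsf d)}\|_g\preceq\|a\|_g$.

Descend through the degrees, whose number depends only on $K$. At degree zero the leaves are orthonormal. This proves (9). ∎

### E. One half-step in tree coordinates

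Work on the event (8). If the columns of a matrix $N$ lie in the span of the tree vectors of one side, then $N=\sum_x\phi(x)N[x]$ with unique coefficient rows $N[x]$. Likewise, an expansion $E=\sum_{x,y}E[x,y]\,\phi(x)\phi(y)^\top$ is unique. In both cases the norm of the matrix and the norm of its coefficients agree up to factors $\preceq1$. The *depth* of an expansion is the largest depth that occurs in it.

For a tree or label $x$, define the weight
$$\omega_k(x)=\min\{d_{k,j}:\ x\text{ is }j\text{-odd}\},\qquad\min\emptyset=1.$$
Weights are nondecreasing in $k$. Since parities add,
$$\omega_k((x,y))\ge\omega_k(x)\omega_k(y),\qquad\omega_k([\pi;z])\ge\omega_k(\pi)\omega_k(z).\tag{10}$$
The *normalized coefficients* are $N[x]/\omega_k(x)$, or $E[x,y]/\omega_k((x,y))$. An expansion is *$k$-tame* if they are all $\preceq1$. A $k$-tame expansion is $(k+1)$-tame. By (10), an outer product of a left and a right $k$-tame vector is $k$-tame.

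Let $D_k,\Xi_k,\Gamma_k$ be the diagonal matrices with entries $d_{k,j},\xi_{k,j},\gamma_{k,j}$, and let $\mathbf e_j$ be the $j$th coordinate vector of $\mathbb R^r$. The induction hypothesis $\mathsf H_k$ has two parts.

1. The range of $P_k$ is the range of $W_k=VD_k+Q_k\Xi_k$. Here $V^\top Q_k=0$, $\sigma_{\min}(Q_k)\succeq1$, and $Q_k$ is $k$-tame of depth at most $k$.
2. The matrix $E_k/\bar e_k$ is $k$-tame of depth at most $k$, and $e_k\succeq\bar e_k$.

Part 1 and (6) imply that $W_k$ is $k$-tame and $\sigma_{\min}(W_k)\succeq1$. They also imply
$$\|P_k^\perp v_j\|\succeq\xi_{k,j}\qquad(j\le r).\tag{11}$$
Indeed, $w=\xi_{k,j}v_j-d_{k,j}Q_k(Q_k^\top Q_k)^{-1}\mathbf e_j$ satisfies $W_k^\top w=0$, $w\preceq1$ and $\langle w,v_j\rangle=\xi_{k,j}$.

Under $\mathsf H_k$, define
$$N_k=\frac{\Delta_kW_k}{\beta\rho_k},\qquad F_k=D_k^{-1}U^\top N_k.$$

**Lemma 6.** *The hypothesis $\mathsf H_0$ holds. If $k<K$ and $\mathsf H_k$ holds, then $N_k$ is $k$-tame and $F_k\preceq1$. If in addition $(\Gamma_k+F_k)^{-1}\preceq1$, then $\mathsf H_{k+1}$ holds.*

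*Proof.* **Initialization.** Take $W_0=R_0(\sqrt n\,V^\top R_0)^{-1}$. Part 1 follows from the properties of the initialization listed in Appendix D.

Both $\tilde L_0$ and $R_0$ are $0$-tame, and each pair $(u_j,v_j)$ has weight one. So $E_0/\bar e_0$ is $0$-tame. Finally, $e_0\ge\|X_\star P_0^\perp\|\succeq\sigma_1$ by (11), and $e_0\ge\|(I-UU^\top)X_0\|\succeq\alpha$.

**The noise term.** We have $\Delta_k/(\beta\rho_k)=\sum_\pi h_{k,\pi}G_\pi$, where $h_{k,\circ}=\nu/\rho_k$ and $h_{k,(x,y)}=E_k[x,y]/\rho_k$. Part 2 gives $1\preceq\|h_k\|\preceq1$. By the definition of $\phi$,
$$N_k\big[[\pi;z]\big]=h_{k,\pi}\,W_k[z],\tag{12}$$
and $N_k$ has no leaf coefficients. By (10), $N_k$ is $k$-tame of depth at most $k+1$. Row $j$ of $F_k$ equals
$$\sum_x\frac{\omega_k(x)\langle u_j,\phi(x)\rangle}{d_{k,j}}\cdot\frac{N_k[x]}{\omega_k(x)}.\tag{13}$$
If $x$ is $j$-odd, then $\omega_k(x)\le d_{k,j}$. Otherwise (7) and (8) give $\langle u_j,\phi(x)\rangle\preceq n^{-1/2}\le d_{k,j}$. In both cases the first factor is $\preceq1$. Thus $F_k\preceq1$.

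**The next error.** Put $M_k=(W_k^\top W_k)^{-1}\preceq1$ and $p_j=P_k^\perp v_j/\xi_{k,j}$. By (3),
$$E_{k+1}=\beta\rho_k\,N_kM_kW_k^\top-\sum_{j\le r}\sigma_j\xi_{k,j}\,u_jp_j^\top.\tag{14}$$
Moreover,
$$p_j=\begin{cases}v_j-d_{k,j}W_kM_k\mathbf e_j,&\xi_{k,j}=1,\\ -(Q_k-W_kM_kW_k^\top Q_k)\mathbf e_j,&\xi_{k,j}<1.\end{cases}\tag{15}$$
The first case uses $W_k^\top V=D_k$. The second uses $d_{k,j}=1$ and $P_k^\perp W_k=0$.

In the first case, $u_jv_j^\top$ and $d_{k,j}u_j$ are $k$-tame. In the second case, $u_j$ and $p_j$ are $k$-tame. So $u_jp_j^\top$ is always $k$-tame. The scalar factors in (14) are at most $\bar e_{k+1}$. Hence $E_{k+1}/\bar e_{k+1}$ is $k$-tame of depth at most $k+1$.

By (12), the coefficient vector of $N_ka$ has norm $\succeq\|a\|$ for every $a\in\mathbb R^r$. In particular, $\|\Delta_kP_k\|_F\succeq\beta\rho_k$. With (3) and (11), this gives
$$e_{k+1}^2=\|\Delta_kP_k\|_F^2+\sum_j\sigma_j^2\|P_k^\perp v_j\|^2\succeq\bar e_{k+1}^2.$$

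**The next subspace.** Define
$$T_k=(\Gamma_k+F_k)^{-1}(I+\Gamma_k),\qquad Q_{k+1}=(N_k-UD_kF_k)T_k.\tag{16}$$
Both $T_k=I+(\Gamma_k+F_k)^{-1}(I-F_k)$ and $T_k^{-1}=(I+\Gamma_k)^{-1}(\Gamma_k+F_k)$ are $\preceq1$. So $Q_{k+1}$ is $k$-tame of depth at most $k+1$, and $U^\top Q_{k+1}=0$. Its non-leaf coefficients are those of $N_kT_k$, so (8) gives $\sigma_{\min}(Q_{k+1})\succeq1$.

Finally,
$$\frac{(X_\star+\Delta_k)W_k}{\beta\rho_k}=UD_k(\Gamma_k+F_k)+(N_k-UD_kF_k).$$
Multiplying on the right by $T_k\Xi_{k+1}$ and using (6) gives $UD_{k+1}+Q_{k+1}\Xi_{k+1}=W_{k+1}$. This matrix has rank $r$, and by (3) its range lies in the range of $X_{k+1}$. That range lies in the range of $P_{k+1}$, which has dimension at most $r$. So the ranges coincide. ∎

### F. The inverse is bounded with high probability

Given exponents $b_0,\dots,b_{k-1}$ depending only on $\epsilon$, let $\mathcal E_k$ be the event that (8) holds and $\|(\Gamma_i+F_i)^{-1}\|\le\Lambda^{b_i}$ for all $i<k$. By Lemma 6, the hypotheses $\mathsf H_0,\dots,\mathsf H_k$ hold on $\mathcal E_k$.

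**Lemma 7.** *For $k<K$ there is $b_k$, depending only on $\epsilon$, such that $\Pr(\mathcal E_k\setminus\mathcal E_{k+1})\le2\Lambda^{-2}$.*

*Proof.* We write the proof for even $k$. For odd $k$, exchange left and right.

Choose a deterministic $B$ with $1\le B\preceq1$ and $\|F_k\|\le B$ on $\mathcal E_k$. Define the deterministic set of weak directions
$$J=\{j\le r:\ \gamma_{k,j}\le2B\}.$$
If $J$ is empty, then $\|(\Gamma_k+F_k)^{-1}\|\le1$ and we are done. Otherwise put $\mu=n^{-\epsilon/2}$, so that $\mu\ge\max\{\beta,n^{-1/2}\}$. By (5) and Lemma 3,
$$d_{i,j}\preceq n^{-1/2},\qquad\sigma_j/\rho_i\preceq\mu\qquad(j\in J,\ i\le k).\tag{17}$$
Call a tree or label *marked* if it contains a leaf $u_j$ with $j\in J$.

**Step 1: marked coefficients are small.** On $\mathcal E_k$, for $i\le k$, every marked coefficient of $Q_i$, $W_i$, $N_i$ and $E_i/\rho_i$ is $\preceq\mu$.

This follows by induction from (12) and (14)–(16). A marked leaf $u_j$ is introduced only in the following places:

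- in $\tilde L_0$, with a coefficient $\preceq n^{-1/2}$;
- in $UD_i$ or $UD_iF_i$, with a factor $d_{i,j}$;
- in the $j$th signal term of $E_i/\rho_i$, with a factor $\sigma_j/\rho_i$.

These are all $\preceq\mu$ by (17). Every other contribution is an earlier marked coefficient multiplied by a quantity $\preceq1$.

**Step 2: randomizing the weak directions.** Let $\mathcal H\subset\mathbb R^{n_1}$ be the orthogonal complement of the unmarked left leaves. Let $Z$ have independent standard Gaussian columns $Z_j\in\mathcal H$, $j\in J$, independent of $\mathcal A$.

Replace $U_J=[u_j]_{j\in J}$ by $Z(Z^\top Z)^{-1/2}$, keeping the leaf coefficients of $X_\star$ and $L_0$ fixed. For each $Z$ this rotates the problem. By rotation invariance of $\mathcal A$, the probability to be bounded is unchanged.

The values of unmarked trees depend only on $\mathcal A$. Let $\mathcal W$ be the span of the values of the unmarked left trees of depth at most $k$, and let $\Pi$ project onto $\mathcal W^\perp$. Put
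$$\mathcal F=\sigma\big(\mathcal A,\ (I-\Pi)Z\big).$$
Since $\mathcal W^\perp\subset\mathcal H$, conditionally on $\mathcal F$ the columns of $\Pi Z$ are independent standard Gaussian vectors in $\mathcal W^\perp$.

Outside an event of probability $\Lambda^{-2}$, we have $Z^\top Z-n_1I\preceq\sqrt n$, and both $Z^\top\Pi\phi(x)$ and $Z^\top(I-\Pi)\phi(x)$ are $\preceq\|\phi(x)\|$ for all unmarked left trees $x$. Let $\mathcal E$ be the part of $\mathcal E_k$ on which these bounds hold. On $\mathcal E$,
$$\langle u_j,\phi(x)\rangle-n_1^{-1/2}Z_j^\top\phi(x)\preceq n^{-1}\qquad(j\in J,\ x\text{ unmarked}).\tag{18}$$

**Step 3: the past is almost $\mathcal F$-measurable.** Call a scalar or array *predictable* if, on $\mathcal E$, it is $\preceq1$ and differs by $\preceq\mu$ from an $\mathcal F$-measurable one. Sums of $\preceq1$ predictable quantities are predictable, and so are products of boundedly many. The inverse of a predictable $r\times r$ matrix is predictable if that inverse is $\preceq1$ on $\mathcal E$. By (8), all inner products of tree vectors are predictable.

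We show by induction that the normalized coefficients of $Q_i$ and $E_i/\bar e_i$ are predictable for $i\le k$. For $i=0$ they are deterministic.

Suppose the claim holds at $i$. Then the normalized coefficients of $W_i$ are predictable, and so are $M_i$ and $W_i^\top Q_i$. By (12), (14) and (15), the same holds for the normalized coefficients of $N_i$ and $E_{i+1}/\bar e_{i+1}$. Here the ratios of weights and of scales that appear are deterministic and at most one.

Next consider a term of (13) in row $j$ of $F_i$. Its leaf $w$ is $u_j$ for even $i$ and $v_j$ for odd $i$. There are three cases.

- *The tree $x$ is marked.* Replace $\langle w,\phi(x)\rangle$ by $g(w,x)$. By (8) and Step 1, the term changes by $\preceq n^{-1/2}\mu/d_{i,j}\le\mu$. The new first factor is deterministic, and it is $\preceq1$ by (7). So the term is predictable.
- *Both $x$ and $w$ are unmarked.* The first factor is a function of $\mathcal A$ and is $\preceq1$ on $\mathcal E$. So the term is predictable.
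- *The tree $x$ is unmarked, and $w=u_j$ with $j\in J$.* By (18), the term is a predictable quantity plus
$$n_1^{-1/2}d_{i,j}^{-1}\,Z_j^\top\Pi\phi(x)\,N_i[x].$$

If $i<k$, then $x$ has depth at most $k$, so $\Pi\phi(x)=0$ in the third case. Then $F_i$ is predictable. So are $T_i^{-1}$, $T_i$ and, by (16), the normalized coefficients of $Q_{i+1}$. This completes the induction.

At $i=k$, the same three cases show that the rows of $F_k$ outside $J$ are predictable, and that
$$(F_k)_{J,\cdot}=F'+\Omega Z^\top\Pi N^{\mathrm u}.\tag{19}$$
Here $F'$ is predictable, $N^{\mathrm u}$ is the part of $N_k$ on unmarked trees, and $\Omega=n_1^{-1/2}\operatorname{diag}(d_{k,j}^{-1})_{j\in J}$. By (17) and $d_{k,j}\ge n^{-1/2}$, both $\Omega$ and $\Omega^{-1}$ are $\preceq1$.

**Step 4: eliminating the strong directions.** Write $H=\Gamma_k+F_k$ and $J'=\{1,\dots,r\}\setminus J$. Drop the index $k$ on blocks of $\Gamma_k$ and $F_k$. Since $\|\Gamma_{J'}^{-1}F_{J'J'}\|\le1/2$, the matrix
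$$H_{J'J'}^{-1}=(I+\Gamma_{J'}^{-1}F_{J'J'})^{-1}\Gamma_{J'}^{-1}$$
is predictable. So is the $r\times|J|$ matrix $Y$ with row blocks $Y_J=I$ and $Y_{J'}=-H_{J'J'}^{-1}F_{J'J}$.

The rows of $HY$ in $J'$ vanish. Its rows in $J$ form the Schur complement
$$S=\Gamma_J+(F_k)_{J,\cdot}\,Y\preceq1.$$
Hence $\Gamma_kY=HY-F_kY\preceq1$. By block inversion, it suffices to prove $S^{-1}\preceq1$.

Insert (19) into $S$. Replace $\Gamma_J+F'Y$ and the coefficients of $N^{\mathrm u}Y$ by their measurable approximations. This gives $\mathcal F$-measurable matrices $S'$ and $\Psi$, with the columns of $\Psi$ in $\mathcal W^\perp$, such that on $\mathcal E$
$$S-S'-\Omega Z^\top\Psi\preceq\mu,\qquad\Psi-\Pi N_kY\preceq\mu.\tag{20}$$
The second bound also uses Step 1.

**Step 5: the Gaussian term is nondegenerate.** We show that $\sigma_{\min}(\Pi N_kY)\succeq1$ on $\mathcal E$. Let $a=Ya'$. Then $\|a\|\ge\|a'\|$ and $\Gamma_ka\preceq\|a\|$. Define backwards
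$$a_k=a,\qquad a_i=T_i\Xi_{i+1}a_{i+1}\quad(0\le i<k).$$
All these vectors are $\preceq\|a\|$.

Let $|w|_i$ be the Euclidean norm of the coefficients of $w$ on trees of depth exactly $i$. Equations (12) and (16) give
$$|N_ia_i|_{i+1}\ge\|h_i\|\,|W_ia_i|_i\quad(i\le k),\qquad|W_{i+1}a_{i+1}|_{i+1}=|N_ia_i|_{i+1}\quad(i<k).$$
Applying $\Pi$ changes only coefficients of depth at most $k$. So (8) yields
$$\|\Pi N_ka\|\succeq|N_ka|_{k+1}\succeq|W_0a_0|_0\succeq\|a_0\|.\tag{21}$$

It remains to compare $a_0$ with $a$. Let $i<k$. Since $\Xi_{i+1}a_{i+1}=T_i^{-1}a_i$, each coordinate $j$ with $\xi_{i+1,j}=1$ satisfies $a_{i+1}(j)\preceq\|a_i\|$.

Suppose instead that $\xi_{i+1,j}<1$. Then $d_{i+1,j}=1$ and $(1+\gamma_{i,j})^{i+1}>\sqrt n$. Thus $1+\gamma_{i+1,j}\ge n^{1/(2K)}$. We also have
$$(1+\gamma_{i+1,j})\,a_{i+1}(j)\preceq\|a\|.$$
For $i+1=k$, this follows from $\Gamma_ka\preceq\|a\|$. For $i+1<k$, it follows from row $j$ of
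$$(\Gamma_{i+1}+F_{i+1})a_{i+1}=(I+\Gamma_{i+1})\Xi_{i+2}a_{i+2},$$
because $(1+\gamma_{i+1,j})\xi_{i+2,j}=1$ by (6).

Combining the two kinds of coordinates gives
$$\|a_{i+1}\|\preceq\|a_i\|+n^{-1/(2K)}\|a\|.$$
After $k$ iterations, $\|a\|\preceq\|a_0\|+n^{-1/(2K)}\|a\|$. The last term can be absorbed when $c_\epsilon$ is small, so $\|a\|\preceq\|a_0\|$. With (21), this proves the claim. By (20), also $\sigma_{\min}(\Psi)\succeq1$ on $\mathcal E$.

**Step 6: anti-concentration.** Condition on $\mathcal F$, on the $\mathcal F$-measurable event that $\Psi$ has full column rank. Put $\Phi=(\Psi^\top\Psi)^{1/2}$. Then $Z'=Z^\top\Psi\Phi^{-1}$ is a standard Gaussian $|J|\times|J|$ matrix, and
$$S'+\Omega Z^\top\Psi=\Omega\,(\Omega^{-1}S'\Phi^{-1}+Z')\,\Phi.$$
By (G4) with $\tau=\Lambda^{-3}$, the middle factor has an inverse of norm at most $\Lambda^4$, except with probability $\Lambda^{-2}$.

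On $\mathcal E$, outside this exceptional event, the product has smallest singular value $\succeq1$. The error $\preceq\mu$ in (20) is less than half of that value when $c_\epsilon$ is small. Hence $S^{-1}\preceq1$, and so $(\Gamma_k+F_k)^{-1}\preceq1$.

The exceptional events of Steps 2 and 6 have total probability at most $2\Lambda^{-2}$. ∎

### G. Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* The initialization event of Appendix D and the event (8) fail with total probability $O(\Lambda^{-2})$. Choose $b_0,\dots,b_{K-1}$ successively by Lemma 7. Then $\mathcal E_K$ holds with probability $1-O(K\Lambda^{-2})$.

On this event, Lemma 6 gives $\mathsf H_k$ for every $k\le K$. Part 2 of $\mathsf H_k$ and (8) give $\bar e_k\preceq e_k\preceq\bar e_k$, which is the claim. ∎

*Proof of Theorem 2.* Condition (1) and $r\le n^c$ give
$$\delta\le C_0n^{(c-\epsilon)/2},\qquad\delta\nu\le C_0n^{(c-\epsilon)/2}\sigma_\star.$$
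So $\delta\le1/18$ and $\delta\nu\le\sigma_\star/24$ when $c_\epsilon<\epsilon$ and $n$ is large. The events of Lemmas 1 and 4 then hold together with probability at least
$$1-C_\epsilon n^{-2c}-O(e^{-n})\ge1-n^{-c}.$$

Decrease $c_\epsilon$, if necessary, so that $C_\epsilon c_\epsilon\le\epsilon/8$. Lemmas 3 and 4 give
$$e_{2t_0}\le n^{-\epsilon/8}\sigma_\star\le\sigma_\star/4.$$
Lemma 2, with $\eta=1$, $q_1=3\delta$ and $t_1=t_0$, now gives the stated bound for every $t\ge t_0$. ∎
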